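\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{observation}{Observation}
\newcommand{\R}{\mathbb{R}}
\newcommand{\attn}{\mathsf{A}}
\newcommand{\LN}{\mathsf{LN}}
\newcommand{\smax}{\mathtt{softmax}_k}

\title{Heavy-hitter Attention is Stable by a Single Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ram, Clarkson, Klinger, Ubaru and Gray bound the Lipschitz constants of
heavy-hitter (top-$k$) attention using the spread of the retained scores and
their distance from the discarded ones. We give a short proof of their theorem.
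It consists of one elementary inequality for two softmax vectors with different
supports, followed by one sum over the attention mask. The argument yields all
three of their attention constants, improves two of them, and allows the tokens
and the weights to change together. Their theorem also asserts an intermediate
constant for the softmax itself, which turns out to be false for some parameters.
Our inequality gives this constant whenever the separation is at most one, and a
brief supplement proves it in exactly the range where it is true.
\end{abstract}

\section{Introduction}\label{sec:intro}

In top-$k$ attention~\citep{gupta}, each query of a transformer~\citep{vaswani}
keeps its $k$ best keys and ignores the rest. A perturbation of the tokens or the
weights then has two effects: it moves the scores, and it can replace some of the
selected keys. The central theoretical result of Ram et
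al.~\citep[Theorem 5]{ram} controls both effects through two quantities,
\emph{semantic dispersion} and \emph{semantic separation}. That theorem underlies
their account of why top-$k$ models train quickly.

Their argument integrates the softmax Jacobian, transfers the estimate to a fixed
mask, and extends it to a changing mask. It then treats the input and the two
weight matrices in three separate calculations. The calculation for the input
passes through a third score matrix, which mixes the keys of one sequence with
the queries of the other and carries its own mask.

\paragraph{Contributions.}
We compare the two attention matrices directly, with the following results.
\begin{itemize}
\item (\S\ref{sec:obs}) A six-token example shows that the softmax constant in
the theorem cannot hold for all parameters.
\item (\S\ref{sec:theory}) We prove the attention bounds for all parameters, and
the softmax constant wherever it is valid. The attention bounds rest on two ideas.
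\begin{itemize}
\item The distance between two probability vectors is twice the mass that either
one loses to the other. If we measure the loss from the vector with the larger
normalizer, then renormalization can only reduce it, and can be ignored.
\item The resulting bound charges a key once for each of the two masks that
contain it. It is therefore linear in the masks, and the attention constants can
be read off from their row and column sums.
\end{itemize}
\end{itemize}

\paragraph{Outline.}
Section~\ref{sec:related} places the proof among earlier results, and
Section~\ref{sec:setup} recalls the statement to be proved. The example is in
Section~\ref{sec:obs}, our results are in Section~\ref{sec:theory}, and
Section~\ref{sec:conc} closes the paper. The main proof is contained in
Appendices~\ref{app:lemma} and~\ref{app:thm}. No proof relies on a cited result.

\section{Related Work}\label{sec:related}

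Three lines of work bear on our argument.

\paragraph{Stability of softmax and attention.}
Kim et al.~\citep{kim} show that dot-product attention is not Lipschitz on
unbounded inputs, and Li et al.~\citep{li} give stability estimates for bounded
ones. Gao and Pavel~\citep{gao} and Nair~\citep{nair} study the softmax through
its Jacobian. Fan and Tan~\citep{fan} give a Lipschitz bound for sparse attention
with a fixed support.

In these estimates the support does not move. We need the standard Jacobian
calculation only in Proposition~\ref{prop:range}, which plays no part in the
attention bounds.

\paragraph{Input-dependent masks.}
The closest work is~\citep[Lemmas S2--S4 and Theorem S5]{ram}, the only earlier
argument for the theorem that we know of. We take its definitions and two of its
observations. First, an attention weight is at most $e^\delta/k$, a bound adapted
there from~\citep{li}. Second, each exchange of keys costs at least $2\Delta$ in
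the $\ell_1$ distance between the scores.

We obtain the second fact by adding two inequalities, in place of their thresholds
and case analysis. We also never evaluate one score vector under the mask of the
other. In their Lemma S4, that step uses a dispersion bound that has not been
assumed, and it omits the effect of renormalization on the shared keys.

\paragraph{Perturbation of normalized measures.}
Total variation bounds for normalized exponentials are familiar in Bayesian
inference. See Sprungk~\citep[Theorem 8]{sprungk}, and Cvetkovi\'c and
Lie~\citep[Proposition 3.5]{cvetkovic}, where the larger of the two normalizers
appears in the denominator.

Thus ordering the normalizers is a known device, as is writing total variation as
a sum of positive parts. Our contribution is to use them to handle a change of
scores and a change of mask in a single step.

\section{Problem Setup}\label{sec:setup}

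We work in the setting of~\citep{ram}, writing $\delta,\Delta$ for their
$\delta_h,\Delta_h$.

\paragraph{Notation.}
The symbol $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of
a matrix. A sequence $X\in\R^{d\times L}$ has columns $x_1,\dots,x_L$, and
$\|X\|_{2,1}=\sum_j\|x_j\|$. We write $t_+=\max\{t,0\}$, and $\triangle$ for
symmetric difference. A bar marks the second of two objects being compared.
Throughout, $1\le k\le L$ and $\delta,\Delta>0$.

\paragraph{Masked softmax.}
For $z\in\R^L$, let $S$ index its $k$ largest entries, and let
$Z=\sum_{j\in S}e^{z_j}$. The vector $p=\smax(z)$ has $p_j=e^{z_j}/Z$ on $S$ and
$p_j=0$ elsewhere.

\begin{definition}\label{def:focus}
The vector $z$ is \emph{focused}, with dispersion $\delta$ and separation
$\Delta$, if
\[
z_j-z_{j'}\le\delta\quad(j,j'\in S),
\qquad
z_j-z_{j'}\ge\Delta\quad(j\in S,\ j'\notin S).
\]
The masked softmax is \emph{$\xi$-stable} if
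$\|\smax(z)-\smax(\bar z)\|_1\le\xi\|z-\bar z\|_1$ for all focused $z,\bar z$.
\end{definition}

\paragraph{Attention.}
Given $W,V\in\R^{d\times d}$, the score of key $j$ for query $i$ is
$D_{ji}=x_j^\top Wx_i$. Applying $\smax$ to each column of $D$ gives a matrix $A$.
The mask $M\in\{0,1\}^{L\times L}$ marks the support of $A$, and the attention
output is $\attn_{W,V}(X)=VXA$. We call $(X,W,V)$ \emph{admissible} if:
\begin{itemize}
\item[(A1)] every column of $D$ is focused;
\item[(A2)] every row of $M$ has sum at most $\beta k$;
\item[(A3)] $\|W\|\le\Gamma$, $\|V\|\le\Upsilon$, and $\|x_j\|\le\Xi$ for all $j$.
\end{itemize}
These are the hypotheses of~\citep[Theorem 5]{ram}, imposed only on the two
triples being compared. That theorem also requires separation for the mixed
scores $\bar X^\top WX$, which we do not need.

\paragraph{The statement of Ram et al.}
The theorem asserts that, under these hypotheses, changing $X$, $W$ or $V$ alone
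moves the attention output in $\|\cdot\|_{2,1}$ by at most
$\lambda_X^h\|X-\bar X\|_{2,1}$, $\lambda_W^h\|W-\bar W\|$ or
$\lambda_V^h\|V-\bar V\|$ respectively, where
\begin{equation}\label{eq:target}
\begin{gathered}
\lambda_X^h=e^\delta\Upsilon\bigl(\beta+2\Gamma\Xi^2(\beta+1)(1+1/\Delta)\bigr),\\
\lambda_W^h=2e^\delta\Upsilon L\Xi^3(1+1/\Delta),
\qquad \lambda_V^h=L\Xi.
\end{gathered}
\end{equation}
It also asserts that the masked softmax is $\xi_h$-stable, with
\begin{equation}\label{eq:xih}
\xi_h=\frac{e^\delta}{k}\Bigl(1+\frac1\Delta\Bigr).
\end{equation}

\section{An Observation on the Softmax Constant}\label{sec:obs}

The last assertion needs a qualification.

\begin{observation}\label{ob:false}
For $k=5$, $L=6$, $\delta=\ln 1.1$ and $\Delta=4$, the masked softmax is not
$\xi_h$-stable.
\end{observation}

Take the focused vectors $z=(\delta,0,0,0,0,-4)$ and $\bar z=(0,0,0,0,0,-4)$.
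Since $\delta<0.1$,
\[
\|\smax(z)-\smax(\bar z)\|_1=2\Bigl(\frac{11}{51}-\frac15\Bigr)=\frac8{255}>0.031,
\qquad
\xi_h\|z-\bar z\|_1=0.275\,\delta<0.028.
\]
These vectors occur as attention scores. Let $x_j=(z_j,1)^\top$,
$\bar x_j=(\bar z_j,1)^\top$,
$W=\left(\begin{smallmatrix}0&1\\0&0\end{smallmatrix}\right)$ and $\beta=6/5$.
Then (A2) holds, and every score column equals $z$ or $\bar z$, even in the mixed
matrices.

The error originates in~\citep[Lemma S2]{ram}, whose proof bounds
$\|(\operatorname{diag}(s)-ss^\top)v\|_1$ by $\sum_j s_j|v_j|$ for a probability
vector $s$. When $v$ is the first coordinate vector, these quantities are
$2s_1(1-s_1)$ and $s_1$, so a factor of up to two is lost. Restoring that factor
in the original calculation would enlarge the constants~\eqref{eq:target}. The
proof below shows that they hold nonetheless.

\section{Theoretical Understanding}\label{sec:theory}

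We begin with one query, then sum over queries, and finally pass to the loss.

\subsection{From One Softmax Inequality to Attention Stability}

The following inequality treats shared keys and exchanged keys separately (proof
in Appendix~\ref{app:lemma}).

\begin{lemma}\label{lem:main}
Let $z,\bar z$ be focused, with selected sets $S,\bar S$, and put $u=z-\bar z$.
Then
\begin{equation}\label{eq:main}
\|\smax(z)-\smax(\bar z)\|_1
\le\frac{e^\delta}{k}\Biggl(2\sum_{j\in S\cap\bar S}|u_j|
+\frac1\Delta\sum_{j\in S\triangle\bar S}|u_j|\Biggr).
\end{equation}
\end{lemma}

The missing factor of two appears here, but only on the shared keys. Those keys
are counted twice in any case when the two masks are added, so the factor costs
nothing in the attention bounds (proof in Appendix~\ref{app:thm}).

\begin{theorem}\label{thm:main}
Put $\rho=\max\{1,1/\Delta\}$. Any two admissible triples satisfy
\begin{equation}\label{eq:joint}
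\|\attn_{W,V}(X)-\attn_{\bar W,\bar V}(\bar X)\|_{2,1}
\le\lambda_X\|X-\bar X\|_{2,1}+\lambda_W\|W-\bar W\|+\lambda_V\|V-\bar V\|,
\end{equation}
where
\[
\lambda_X=e^\delta\Upsilon\bigl(\beta+2\Gamma\Xi^2(\beta+1)\rho\bigr),
\qquad
\lambda_W=2e^\delta\Upsilon L\Xi^3\rho,
\qquad
\lambda_V=L\Xi.
\]
Moreover, the masked softmax is $\xi$-stable with
$\xi=(e^\delta/k)\max\{2,1/\Delta\}$.
\end{theorem}

\subsection{Comparison of Bounds}

Since $\rho<1+1/\Delta$, Theorem~\ref{thm:main} implies all three
bounds~\eqref{eq:target} for every choice of parameters. It also gives the
softmax constant~\eqref{eq:xih} when $\Delta\le1$. This covers all the empirical
separations tabulated in~\citep{ram}, the largest of which is $0.062$.

For larger $\Delta$, the constant~\eqref{eq:xih} can fail only in the way shown
in Observation~\ref{ob:false} (proof in Appendix~\ref{app:range}).

\begin{proposition}\label{prop:range}
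Let $s_*=e^\delta/(e^\delta+k-1)$ and $\kappa=\max\{2s(1-s):1/k\le s\le s_*\}$.
The masked softmax is $\xi_h$-stable if and only if $\kappa\le\xi_h$.
\end{proposition}

Table~\ref{tab:status} records the status of each part of the original statement.

\begin{table}[ht]
\centering
\caption{The four constants of~\citep[Theorem 5]{ram}.}
\label{tab:status}
\begin{tabular}{lll}
\toprule
Constant & Valid for & Established by\\
\midrule
$\lambda_X^h,\ \lambda_W^h$ & all parameters & Theorem~\ref{thm:main}, with smaller values\\
$\lambda_V^h$ & all parameters & Theorem~\ref{thm:main}\\
$\xi_h$ & exactly $\kappa\le\xi_h$ & Theorem~\ref{thm:main} if $\Delta\le1$;
Proposition~\ref{prop:range} in general\\
\bottomrule
\end{tabular}
\end{table}

\subsection{From Attention Stability to the Loss}

The loss bound of~\citep[Theorems 1 and 2]{ram} depends on the softmax only
through the three attention constants, so Observation~\ref{ob:false} does not
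affect it for heavy-hitter attention. We record this routine consequence for
completeness.

The model embeds each token as a column of a matrix $T$ plus a fixed position
vector. It then applies $\tau$ blocks, each with its own weights $W,V,P,R$:
\[
X\ \longmapsto\ Y=\LN\bigl(X+\attn_{W,V}(X)\bigr)
\ \longmapsto\ \LN\bigl(Y+R^\top\sigma(PY)\bigr).
\]
The normalization $\LN$ acts on columns and the activation $\sigma$ on entries.
The prediction is a matrix $\Phi$ times the mean output column. Let $\Theta$
collect the learned matrices, let $\|\Theta\|$ be their largest spectral norm, and
let $\mathcal L(\Theta)$ be the mean training loss (proof in
Appendix~\ref{app:loss}).

\begin{corollary}\label{cor:loss}
Let the per-sample loss be $\alpha$-Lipschitz in the prediction, let $\sigma$ be
$\lambda_\sigma$-Lipschitz with $\sigma(0)=0$, and let $\LN$ be $\zeta$-Lipschitz
with outputs of norm at most $\Xi$. Suppose that, under both $\Theta$ and
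$\bar\Theta$, we have $\|\Phi\|\le1$, and every block has $\|P\|,\|R\|\le B$ and
an admissible triple on every training input. Then
\[
|\mathcal L(\Theta)-\mathcal L(\bar\Theta)|
\le\alpha\Bigl(\Xi+a^\tau+\frac bL\sum_{t=0}^{\tau-1}a^t\Bigr)\|\Theta-\bar\Theta\|,
\]
where $a=\zeta^2(1+\lambda_\sigma B^2)(1+\lambda_X)$ and
$b=\zeta^2(1+\lambda_\sigma B^2)(\lambda_W+\lambda_V)+2\zeta L\lambda_\sigma B\Xi$.
\end{corollary}

For $a>1$, bounding the sum by $a^\tau/(a-1)$ gives the expression in~\citep{ram}.

\section{Conclusion}\label{sec:conc}

The stability of heavy-hitter attention follows from inequality~\eqref{eq:main}
and the row and column sums of the mask. This route needs no Jacobian, no
reduction to a fixed mask and no mixed score matrix. It confirms the attention
bounds of Ram et al.\ under weaker hypotheses, including in the range where their
intermediate softmax constant fails.

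\appendix

\section{Discussion of Limitations}

\begin{itemize}
\item[(1)] For $k<L$ the top-$k$ softmax jumps at ties, so separation is a real
restriction. Our bounds compare admissible points. We make no claim that training
stays among such points, or about its rate of convergence.
\item[(2)] Our subject is the heavy-hitter theorem. For full attention or a fixed
$k$-regular mask, no keys are exchanged, and the same proof applies with
$\rho=\beta=1$. This gives constants within a factor of two of those
in~\citep[Theorems 3 and 4]{ram}. We do not claim their exact values in those cases.
\end{itemize}

\section{Heavy-hitter Stability: Technical Details}

Write $\mu=e^\delta/k$. If $z$ is focused and $j\in S$, then
$Z\ge ke^{z_j-\delta}$. Hence \emph{every entry of $\smax(z)$ is at most $\mu$.}

\subsection{Proof of Lemma~\ref{lem:main}}\label{app:lemma}

\begin{proof}
Let $p=\smax(z)$ and $\bar p=\smax(\bar z)$. The claim is symmetric in $z$ and
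$\bar z$, so assume $Z\ge\bar Z$. For $j\in S\cap\bar S$,
\[
\bar p_j\ge\frac{e^{\bar z_j}}{Z}=p_je^{-u_j}\ge p_j(1-u_j)\ge p_j-\mu|u_j|.
\]
Also $p_j-\bar p_j$ is at most $\mu$ on $S\setminus\bar S$, and at most $0$
outside $S$. Both vectors sum to one, so
\[
\|p-\bar p\|_1=2\sum_j(p_j-\bar p_j)_+
\le2\mu\sum_{j\in S\cap\bar S}|u_j|+2\mu\,|S\setminus\bar S|.
\]
Since $|S|=|\bar S|$, we can match the keys $j\in S\setminus\bar S$ bijectively
with the keys $j'\in\bar S\setminus S$. By separation, each pair satisfies
\begin{equation}\label{eq:pair}
|u_j|+|u_{j'}|\ge(z_j-z_{j'})+(\bar z_{j'}-\bar z_j)\ge2\Delta.
\end{equation}
Summing over the pairs gives
$2|S\setminus\bar S|\le\Delta^{-1}\sum_{j\in S\triangle\bar S}|u_j|$, and
\eqref{eq:main} follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:thm}

\begin{proof}
The softmax bound is immediate from~\eqref{eq:main}. For~\eqref{eq:joint}, put
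$\varepsilon_j=\|x_j-\bar x_j\|$, $\varepsilon=\sum_j\varepsilon_j$ and
$\omega=\|W-\bar W\|$. Changing the three factors of $x_j^\top Wx_i$ in turn gives
\[
|D_{ji}-\bar D_{ji}|\le\Gamma\Xi(\varepsilon_i+\varepsilon_j)+\Xi^2\omega.
\]
In each column, $M+\bar M$ equals $2$ on shared keys and $1$ on exchanged keys.
Its column sums are $2k$ and its row sums are at most $2\beta k$.
Applying~\eqref{eq:main} to every column therefore gives
\begin{equation}\label{eq:sum}
\sum_{i,j}|A_{ji}-\bar A_{ji}|
\le\mu\rho\sum_{i,j}(M_{ji}+\bar M_{ji})\,|D_{ji}-\bar D_{ji}|
\le2e^\delta\rho\bigl(\Gamma\Xi(1+\beta)\varepsilon+L\Xi^2\omega\bigr).
\end{equation}
Now write
\[
VXA-\bar V\bar X\bar A=(V-\bar V)XA+\bar V(X-\bar X)A+\bar V\bar X(A-\bar A).
\]
The nonnegative matrix $A$ has column sums $1$ and row sums at most
$\beta k\mu=\beta e^\delta$. Hence
\[
\|VXA-\bar V\bar X\bar A\|_{2,1}
\le L\Xi\|V-\bar V\|+\Upsilon\beta e^\delta\varepsilon
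+\Upsilon\Xi\sum_{i,j}|A_{ji}-\bar A_{ji}|.
\]
Substituting~\eqref{eq:sum} gives~\eqref{eq:joint}.
\end{proof}

\section{Supplementary Results: Technical Details}

\subsection{Proof of Proposition~\ref{prop:range}}\label{app:range}

\begin{proof}
\emph{Necessity.} For $0\le t\le\delta$, the vector
$(t,0,\dots,0,-\Delta,\dots,-\Delta)$ with $k-1$ zeros after $t$ is focused. Its
first weight $s(t)=e^t/(e^t+k-1)$ runs over $[1/k,s_*]$, and the outputs at $t$
and $\bar t$ are at $\ell_1$ distance $2|s(t)-s(\bar t)|$. Since $s'=s(1-s)$,
every stability constant is at least $\kappa$.

\emph{Sufficiency.} Suppose $\kappa\le\xi_h$, and note that
$\kappa\le2s_*\le2\mu$. Consider the ordinary softmax on the convex set of vectors
in $\R^k$ whose entries differ by at most $\delta$. Its weights satisfy
$s_j\le s_*$, so column $j$ of its Jacobian $\operatorname{diag}(s)-ss^\top$ has
$\ell_1$ norm $2s_j(1-s_j)\le\kappa$. (If $s_j<1/k$, then $k\ge2$ and $s(1-s)$
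increases on $[0,1/k]$.) It is therefore $\kappa$-Lipschitz in $\ell_1$ on that set.

Take the matching $j\mapsto j'$ of Appendix~\ref{app:lemma}, and set $j'=j$ on
$S\cap\bar S$. Apply the Lipschitz bound to $(z_j)_{j\in S}$ and
$(\bar z_{j'})_{j\in S}$. An exchanged pair contributes
$p_j+\bar p_{j'}\le|p_j-\bar p_{j'}|+2\mu$ to $\|p-\bar p\|_1$, so
\[
\|p-\bar p\|_1\le\kappa\sum_{j\in S\cap\bar S}|u_j|
+\sum_{j\in S\setminus\bar S}\bigl(\kappa|z_j-\bar z_{j'}|+2\mu\bigr).
\]
For such a pair put $w=|u_j|+|u_{j'}|$, so that $w\ge2\Delta$ by~\eqref{eq:pair}.
Separation gives $z_j-\bar z_{j'}\le u_j-\Delta$ and
$\bar z_{j'}-z_j\le-u_{j'}-\Delta$. Thus $|z_j-\bar z_{j'}|\le w-\Delta$, and the
term of this pair is at most
\[
\kappa(w-2\Delta)+\kappa\Delta+2\mu\le\xi_h(w-2\Delta)+2\mu(\Delta+1)=\xi_hw.
\]
Summing gives $\|p-\bar p\|_1\le\xi_h\|u\|_1$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:loss}}\label{app:loss}

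\begin{proof}
Fix a training input and put $h=\|\Theta-\bar\Theta\|$. Let $E_t$ be the
$\|\cdot\|_{2,1}$ distance between the two forward passes after $t$ blocks, so
that $E_0\le Lh$. In block $t$, inequality~\eqref{eq:joint} gives
\[
\|Y-\bar Y\|_{2,1}\le\zeta\bigl((1+\lambda_X)E_{t-1}+(\lambda_W+\lambda_V)h\bigr).
\]
For corresponding columns $y,\bar y$, changing $R$, $P$ and $y$ in turn gives
\[
\|R^\top\sigma(Py)-\bar R^\top\sigma(\bar P\bar y)\|
\le2\lambda_\sigma B\Xi h+\lambda_\sigma B^2\|y-\bar y\|.
\]
Together these yield $E_t\le aE_{t-1}+bh$, and so
$E_\tau\le\bigl(La^\tau+b\sum_{t=0}^{\tau-1}a^t\bigr)h$. The two predictions
differ by at most $E_\tau/L+\Xi h$. Multiplying by $\alpha$ and averaging over the
training set finishes the proof.
\end{proof}

\end{document}
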